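\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Gap}{Gap}
\DeclareMathOperator{\Id}{Id}

\title{Stochastic monotone variational inequalities:\\ a near-optimal rate after $\widetilde O(n^{5/3})$ oracle calls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study variational inequalities with a continuous monotone operator, bounded by $G$, on a convex compact set of diameter at most $D$ in $\R^n$. The operator is given by an unbiased oracle with variance at most $\sigma^2$. Put $S=\sigma D/\varepsilon$. We construct a method which, given these bounds, finds a point with gap at most $\varepsilon$ with high probability in $\widetilde O(S^2+n(1+S)^{4/5})$ oracle calls. The bound $G$ enters only through logarithms, and no H\"older condition is needed. Hence the optimal noise rate $\sigma D/\sqrt k$ is attained, up to logarithms, once the number $k$ of calls is of order $n^{5/3}$. To our knowledge, the best published estimate with logarithmic dependence on $G$ under this noise assumption is $\widetilde O(nS^2+n)$, for convex minimization. We also give a universal version. It receives the accuracy and a budget of calls, but neither the variance nor the H\"older parameters, and it matches the better of the new estimate and the estimate of universal mirror prox methods.
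\end{abstract}

\noindent\textbf{Keywords:} variational inequality, stochastic oracle, cutting plane method, universal method, oracle complexity.

\section{Introduction}

Monotone variational inequalities (VIs) give a common description of convex minimization, convex-concave saddle point problems and many equilibrium problems. In applications the operator is often known only through noisy samples. The basic question is then how many samples are needed for a prescribed accuracy $\varepsilon$.

The Mirror Prox method \cite{Nem04} was extended to noisy oracles in \cite{JNT}. Universal methods, in the sense of \cite{Nes15}, adjust to the smoothness of the problem, and one such method for stochastic VIs was given in \cite{BL}. Klimza, Gasnikov, Stonyakin and Alkousa \cite{KGSA} proposed a universal method for operators with H\"older exponent $\nu$ and constant $L_\nu$, with the complexity estimate
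\begin{equation}\label{eq:old}
O\Big(S^2+\big(L_\nu D^{1+\nu}/\varepsilon\big)^{2/(1+\nu)}\Big),\qquad S=\frac{\sigma D}{\varepsilon}.
\end{equation}
Chakraborty, Rodomanov, Stich and Nedi\'c \cite{CRSN} point out incomplete steps in that analysis and prove \eqref{eq:old} for a family of adaptive extragradient methods.

The term $S^2$ is necessary even for $n=1$ \cite{NY,ABRW}. The second term of \eqref{eq:old} is a high-dimensional phenomenon. Without noise, cutting plane methods need only $\widetilde O(n)$ calls, however irregular the operator is \cite{NY,Vai,NOR}. With noise, the usual remedy is to average a large batch at every cut \cite{GZ,MOSZ}. Under a variance bound this gives $\widetilde O(nS^2+n)$ calls for convex minimization \cite[Corollary 4]{MOSZ}. Thus one pays either for the irregularity of the operator or a factor $n$ in the noise term. Marsden, O'Carroll, Sidford and Zhang \cite{MOSZ} obtain $\widetilde O(S^2+n)$ for minimization when the noise is isotropic, and ask whether a variance bound is enough.

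In this paper we keep the noise term $S^2$ and remove the H\"older term, for all continuous monotone operators and under a variance bound alone. The price is an additive term $n(1+S)^{4/5}$.

Several ingredients are known. Variable metrics built from past operator values appear in the online Newton step \cite{HAK}, adding and dropping rows in \cite{Vai}, and online sampling of rows in \cite{CMP}. Rank-one corrections of a matrix model go back to Broyden \cite{Bro}. Charging such corrections to a Frobenius norm is an idea we take from the work of Karmarkar, O'Carroll and Sidford on matrix games \cite{KOS}. The final reduction uses recursive regularization \cite{AZ,CL}. The main new step is to use monotonicity to control old cuts at a moving anchor point (Lemmas \ref{lem:mix} and \ref{lem:main}). This allows us to reuse very inaccurate estimates of these cuts.

\subsection{Contributions}
\begin{itemize}
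\item For a continuous monotone operator bounded by $G$ and an oracle of bounded variance, we find an $\varepsilon$-solution with probability $1-\delta$ in
\[
\widetilde O\big(S^2+n(1+S)^{4/5}\big)
\]
calls (Theorem \ref{th:gap}). The hidden factors are logarithmic in $GD/\varepsilon$ and $1/\delta$. The same holds for the error in function value in differentiable convex minimization.
\item For $S^2\ge n^{5/3}$ the estimate is $\widetilde O(S^2)$, which is optimal up to logarithms.
\item We give a method that attains the better of this estimate and \eqref{eq:old}, up to logarithms. It is given $\varepsilon$, $G$, $D$ and the budget, but not $\sigma$, $\nu$ or $L_\nu$ (Theorem \ref{th:univ}).
\end{itemize}
We do not prove that the exponent $4/5$ is optimal, and we do not decide the additive bound asked for in \cite{MOSZ}.

\subsection{Paper Organization}
Sect.~\ref{sec:prelim} states the problem and introduces a shifted query rule. Sect.~\ref{sec:method} describes the method, analyzes one round and then the whole run, and derives the estimates for the gap. Sect.~\ref{sec:concl} concludes.

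\section{Preliminaries and Problem Statement}\label{sec:prelim}

The norm $\|\cdot\|$ is Euclidean, $\|x\|_A^2=\ip{Ax}{x}$, and $\Pi_Q$ is the projection onto $Q$. The letter $C$ denotes absolute constants, which may change from line to line.

Let $Q\subset\R^n$ be convex and compact, with diameter at most $D$. Let $g:Q\to\R^n$ be continuous and monotone, with $\|g(x)\|\le G$ on $Q$. A \emph{solution} is a point $u\in Q$ with $\ip{g(u)}{x-u}\ge0$ for all $x\in Q$. A solution exists, and by monotonicity it satisfies $\ip{g(x)}{x-u}\ge0$ on $Q$. A point $\widehat x\in Q$ is an \emph{$\varepsilon$-solution} if
\[
\Gap(\widehat x)=\max_{x\in Q}\ip{g(x)}{\widehat x-x}\le\varepsilon .
\]
We assume $0<\varepsilon\le GD$. For $\nu\in[0,1]$, let $L_\nu\in[0,\infty]$ be the least constant with $\|g(x)-g(x')\|\le L_\nu\|x-x'\|^\nu$ on $Q$.

\begin{assumption}[Bounded variance]\label{as:var}
A call at $x\in Q$ returns a vector $g(x,\xi)$, using fresh randomness $\xi$, such that $\E g(x,\xi)=g(x)$ and $\E\|g(x,\xi)-g(x)\|^2\le\sigma^2$.
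\end{assumption}

A \emph{pair} is $\zeta=(p,h)$ with $p\in Q$ and $h=g(p)+\eta$, where $\eta$ is a known outer normal to $Q$ at $p$ and $\|\eta\|\le3G$. Thus $\|h\|\le4G$. One oracle call gives a \emph{sample} $g(p,\xi)+\eta$ of the pair. Define
\[
r_\zeta(x)=\ip{h}{p-x},\qquad m(\zeta,\zeta')=\ip{h-h'}{p-p'}.
\]
For all pairs and every solution $u$,
\begin{equation}\label{eq:pos}
m(\zeta,\zeta')\ge0,\qquad r_\zeta(u)\ge\ip{g(p)}{p-u}\ge0 .
\end{equation}

We will use finitely supported signed measures $\mu$ on pairs. We write $\mu[1]$, $\mu[p]$ and $\mu[h]$ for the integrals of $1$, $p$ and $h$, and $|\mu|$ for the total variation measure. We extend $r$ linearly and $m$ bilinearly to measures. If $\mu[1]\ne0$ and $y=\mu[p]/\mu[1]$, then expanding the inner products gives, for $\zeta=(p,h)$,
\begin{equation}\label{eq:id}
m(\mu,\zeta)=\mu[1]\,r_\zeta(y)+r_\mu(p),\qquad m(\mu,\mu)=2\mu[1]\,r_\mu(y).
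\end{equation}

The method does not query its iterate directly. It first shifts the iterate towards old query points. For $x\in\R^n$ and a measure $\pi\ge0$ with $\pi[1]\le1/2$, put
\[
\widetilde x=(1-\pi[1])x+\pi[p],\qquad p=\Pi_Q\widetilde x,\qquad
\zeta(x,\pi)=\Big(p,\ g(p)+3G\frac{\widetilde x-p}{\|\widetilde x-p\|}\Big),
\]
where the fraction is zero if $\widetilde x=p$.

\begin{lemma}\label{lem:mix}
Let $\zeta=\zeta(x,\pi)$, $\tau=\delta_\zeta-\pi$ and $\phi=m(\pi,\pi)-r_\tau(x)$. Then $\phi\ge m(\zeta,\pi)$. Moreover, $\|\tau[p]-\tau[1]z\|\le\|x-z\|$ for every $z\in Q$.
\end{lemma}
\begin{proof}
The point $x'=\tau[p]/\tau[1]$ satisfies $x-x'=(\widetilde x-p)/\tau[1]$. Since $\|\pi[h]\|\le2G$, we have $\ip{\tau[h]}{\widetilde x-p}\ge0$. Hence, by \eqref{eq:id}, \eqref{eq:pos} and $1/2\le\tau[1]\le1$,
\[
r_\tau(x)\le r_\tau(x')=\frac{m(\pi,\pi)-2m(\zeta,\pi)}{2\tau[1]}\le m(\pi,\pi)-m(\zeta,\pi).
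\]
The point $z'=\tau[1]z+\pi[p]$ lies in $Q$. Therefore $\|\tau[p]-\tau[1]z\|=\|p-z'\|\le\|\widetilde x-z'\|\le\|x-z\|$.
\end{proof}

\section{Anchored cutting plane method}\label{sec:method}

Until Sect.~\ref{sec:gap} we work in the normalized setting
\begin{equation}\label{eq:norm}
D=1,\qquad G\ge1,\qquad \sigma^2\le M^5,\qquad \ell\ge C_0\log(2G).
\end{equation}
Here $M$ and $\ell$ are positive integers, and $C_0$ is a sufficiently large absolute constant. The constants $C$ in the lemmas do not depend on $C_0$. Set
\[
\begin{gathered}
B=\ell^8M^2,\qquad J=\ell^2M^2+\lceil\ell^3n/M\rceil,\qquad K=JB,\qquad T=MK,\\
N=2MJ,\qquad c=\ell^6M,\qquad \kappa=1/100 .
\end{gathered}
\]
We will repeatedly use the relations
\begin{equation}\label{eq:rel}
NB=2T,\quad N=\frac{2K}{\ell^8M},\quad cN=\frac{2K}{\ell^2},\quad c^2=\ell^4B,\quad
\sigma^2\le\frac{T}{\ell^{10}},\quad \frac{J\sigma^2}{B}\le\frac{T}{\ell^{16}}.
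\end{equation}

The method makes $M$ rounds of at most $K$ steps each. It maintains a center $z\in Q$, an anchor $y\in\R^n$, a scale $s\in\{1,\frac12,\dots,2^{-\ell}\}$, and at most $N$ stored \emph{rows}. Row $i$ consists of
\begin{itemize}
\item a pair $\zeta_i=(p_i,h_i)$, a scale $s_i$ and a weight $w_i\in(0,1]$;
\item the mean $\widetilde h_i$ of $B$ samples of $\zeta_i$, which is never changed;
\item a model $\widehat v_i$ of the unknown vector $v_i=s_iw_ih_i$, initially equal to $s_iw_i\widetilde h_i$.
\end{itemize}
At scale $s$, the rows stored at a given moment define
\begin{equation}\label{eq:pi}
\pi=\frac\kappa N\sum_iw_i\min\{1,s_i/s\}\,\delta_{\zeta_i},\qquad
\bar h=\frac\kappa N\sum_iw_i\min\{1,s_i/s\}\,\widetilde h_i .
\end{equation}
Rows enter the subproblems through the Huber function $\psi(a)=\max_{|\beta|\le c}(\beta a-\beta^2/2)$. To \emph{freeze} a row means to replace its copy of $\psi$, until the end of the round, by the tangent at the current argument.

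\begin{algorithm}[htp]
\caption{One round.}\label{alg:round}
\textbf{Inputs:} $z$, $y$, $s$ and the stored rows.
\begin{algorithmic}[1]
\State Let $I$ be the set of stored rows with $s_i=s$, and let $I'=\emptyset$.
\State $F(x)=\frac T2\|x-z\|^2+\sum_{i\in I}\psi(\ip{\widehat v_i}{x-y})$.
\For{$t=1,2,\dots$}
\State $x_t=\arg\min_{x\in\R^n}F(x)$. For $i\in I\cup I'$, let $\beta_i$ be the derivative of the scalar function of row $i$ at its current argument. Freeze the rows with $|\beta_i|>c/2$.
\State $\alpha=T(z-x_t)$, $\ \cE=\|\alpha\|^2/T+\|\beta\|^2$. If $\cE\ge\ell K$ or $t>K$, leave the loop.
\State Form $\pi_t,\bar h_t$ by \eqref{eq:pi}. Draw two samples $h_t',h_t''$ of $\zeta_t=(p_t,h_t)=\zeta(x_t,\pi_t)$.
\State $A_t=T\Id+\sum_{i\in I\text{ unfrozen}}\widehat v_i\widehat v_i^\top+\sum_{i\in I'\text{ unfrozen}}\widehat e_i\widehat e_i^\top$.
\State $w_t=1/\max\{1,\,s\|h_t'-\bar h_t\|_{A_t^{-1}}\}$.
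\State If $\|h_t'-h_t''\|^2>TK$, leave the loop.\label{line:noise}
\State Toss a coin with probability of heads $1/B$.
\If{it shows heads and $|I'|<2J$}
\State Store a new row with data $\zeta_t,s,w_t$, using $B$ fresh samples. Add it to $I'$ with index $t$.
\State Put $\widehat e_t=sw_t(\widetilde h_t-\bar h_t)$ and add $\psi(\ip{\widehat e_t}{x-x_t})$ to $F$.
\EndIf
\State Put $f_t=sw_t(h_t''-\bar h_t)$ and add $\ip{f_t}{x-x_t}$ to $F$.
\EndFor
\State If $t=1$ and $\cE>\ell K$, multiply $\alpha$ and $\beta$ by $\sqrt{\ell K/\cE}$ and reset $\cE=\ell K$.\label{line:scale}
\end{algorithmic}
\end{algorithm}

A round is listed as Algorithm \ref{alg:round}. A step is \emph{completed} if it passes line \ref{line:noise}, and sums over $t$ run over completed steps. Outside the loop, $\alpha$, $\beta$ and $\cE$ denote the final values. With $\tau_t=\delta_{\zeta_t}-\pi_t$, the round produces the signed measures
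\begin{equation}\label{eq:mu}
b=\sum_{i\in I}\beta_isw_i\delta_{\zeta_i},\qquad
\mu=\sum_tsw_t\tau_t+\sum_{i\in I'}\beta_isw_i\tau_i+b .
\end{equation}
The round \emph{succeeds} if it completes $K$ steps, $\cE<\ell K$ and $\sum_tw_t\ge K/2$. Otherwise it \emph{fails}. The whole method is Algorithm \ref{alg:main}.

\begin{algorithm}[htp]
\caption{Anchored cutting plane method.}\label{alg:main}
\textbf{Inputs:} $M$, $\ell$, $G$ and a point $z\in Q$. Initially $y=z$, $s=1$ and no rows are stored.
\begin{algorithmic}[1]
\For{$j=1,\dots,M$}
\State If $s=2^{-\ell}$, set $y=z$.
\State Run Algorithm \ref{alg:round} and form $b,\mu$ by \eqref{eq:mu}.
\State Estimate $\mu[h]$ by $\widehat q$, averaging $\lceil|a|\rceil$ fresh samples for each atom of $\mu$ of mass $a$.
\State $z\gets\Pi_Q(z-\widehat q/(8T))$.
\State Estimate $b[h]$ by $\widehat b$, averaging $\lceil K/N\rceil$ fresh samples for each row in $I$.
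\State Put $\widehat\theta=\sum_{i\in I}\beta_i\widehat v_i-\widehat b$. If $\beta_I\ne0$, set $\widehat v_i\gets\widehat v_i-\beta_i\widehat\theta/\|\beta_I\|^2$ for $i\in I$.\label{line:corr}
\If{the round succeeded}
\State $y\gets\mu[p]/\mu[1]$, $\ s\gets\min\{1,2s\}$, and delete the rows in $I'$.
\Else
\State $s\gets\max\{2^{-\ell},s/2\}$, and keep the rows in $I'$.
\EndIf
\EndFor
\end{algorithmic}
\textbf{Output:} the points $p_t$ of all completed steps of all rounds, with weights $\lambda_t$ proportional to $sw_t$ and summing to one (an arbitrary point if no step was completed).
\end{algorithm}

Since $|\beta_i|\le c$, \eqref{eq:rel} gives $|\mu|[1]\le3K$. Also $\mu$ has at most $K+N$ atoms. Hence Algorithm \ref{alg:main} makes at most $CT$ oracle calls.

The exponent arises as follows, if logarithms are ignored. If the errors of the stored rows were paid for in every round, we would need $\sigma^2\le B^2$. Thanks to line \ref{line:corr} they are paid for only once, and $\sigma^2\le MB^2$ suffices. Monotonicity lets us move the anchor $M=\sqrt B$ times. So $B=\sigma^{4/5}$, and the $n$ rows needed to describe the geometry cost $n\sigma^{4/5}$ calls.

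\subsection{Analysis of one round}

We introduce the following quantities, which the method does not know:
\[
\begin{gathered}
e_t=sw_t\tau_t[h],\qquad q=\mu[h],\qquad \theta=\sum_{i\in I}\beta_i(\widehat v_i-v_i),\\
\rho=\sum_t\ip{e_t}{x_t-z}+\sum_{i\in I'}\beta_i\ip{e_i}{x_i-z}+\ip{b[h]}{y-z}.
\end{gathered}
\]
Here $z$, $y$ and $\widehat v_i$ have the values used during the round.

\begin{lemma}\label{lem:round}
\begin{enumerate}
\item[(a)] We have $\cE\le4\ell K$, and $\|x_t-z\|^2\le\ell/M$ at completed steps. If some step is completed, at most $16J/\ell^3$ rows are frozen.
\item[(b)] There is a random variable $\cN\ge0$ with $\E\cN\le CK$ such that
\[
\rho\le-\tfrac12\cE+\|\theta\|\,\|y-z\|+\cN,\qquad \|q\|^2\le3T\cE+3\|\theta\|^2+T\cN .
\]
\item[(c)] If the round succeeds, then $\mu[1]\ge sK/4$ and $\|\mu[p]/\mu[1]-z\|\le C\sqrt{\ell/M}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Freezing a row or creating a row changes neither the minimizer nor the minimum of $F$. Consider $F$ just before $f_t$ is added. All unfrozen rows have arguments in $[-c/2,c/2]$ at $x_t$. So for some $A\succeq A_t$,
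\[
F(x_t+d)-F(x_t)=\tfrac12\|d\|_A^2\qquad\text{whenever }\|d\|_A\le c/2 .
\]
For all $d$ the left side is at least $\frac T2\|d\|^2$. Write $f_t=f'+f''$ with $f'=sw_t(h_t'-\bar h_t)$. Then $\|f'\|_{A^{-1}}\le1$ and $\|f''\|\le\|h_t'-h_t''\|\le\sqrt{TK}$.

Adding $f'$ moves the minimizer by $-A^{-1}f'$, so it moves the vector $(\sqrt T x,\beta)$ by at most $1$. Now add $f''$. The derivatives of the row functions are nondecreasing and $1$-Lipschitz. By the optimality conditions, the resulting changes therefore satisfy $T\|\Delta x\|^2+\|\Delta\beta\|^2\le\|f''\|\|\Delta x\|$. So $(\sqrt Tx,\beta)$ moves by at most $\sqrt K$.

A completed step starts with $\cE<\ell K$. This gives the bound on $\|x_t-z\|$ and, together with line \ref{line:scale} of Algorithm \ref{alg:round}, the bound $\cE\le4\ell K$. If a step is completed, there is no rescaling, and at most $4\cE/c^2\le16J/\ell^3$ rows are frozen.

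(b) Use one half of $F(x_t+d)-F(x_t)$ against $\ip{f'}{d}$ and the other half against $\ip{f''}{d}$. This shows that a completed step decreases $\min F$ by at most $1+\|h_t'-h_t''\|^2/T$. Initially $\min F\ge0$. So at the end $\min F\ge-\cN_0$, where $\cN_0\ge0$ and $\E\cN_0\le3K$.

At the final minimizer,
\[
\alpha=\sum_tf_t+\sum_{i\in I'}\beta_i\widehat e_i+\sum_{i\in I}\beta_i\widehat v_i .
\]
Every row function, frozen or not, has the value $\beta_ia-\beta_i^2/2$ at its current argument $a$. Let $\widehat\rho$ be $\rho$ with $e_t,e_i,v_i$ replaced by $f_t,\widehat e_i,\widehat v_i$ in its three terms, respectively. Substitution gives $\min F=-\cE/2-\widehat\rho$, and hence
\[
\widehat\rho\le\cN_0-\cE/2 .
\]
Both displayed relations survive line \ref{line:scale}. In that case there are no completed steps and $\cN_0=0$. The quantity $\widehat\rho$ is multiplied by a number in $(0,1)$, and $\cE$ by its square.

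It remains to compare the estimates with the true vectors. The error $\bar h_t-\pi_t[h]$ equals $\kappa/N$ times a combination, with coefficients in $[0,1]$, of at most $M$ vectors. Each of them is a partial sum of $w_i(\widetilde h_i-h_i)$ over the rows created in one round. By the inequalities of Doob and Minkowski,
\[
\Big(\E\max_t\|\bar h_t-\pi_t[h]\|^2\Big)^{1/2}\le\frac{\kappa M}{N}\cdot2\sqrt{\frac{2J\sigma^2}{B}}\le\frac{\sigma}{\sqrt K}.
\]
Consequently,
\begin{equation}\label{eq:new}
\E\sum_{i\in I'}\|\widehat e_i-e_i\|^2\le8J\sigma^2/B\le8T/\ell^{16}.
\end{equation}
We have $\alpha-q=\theta+\Delta$ and $\widehat\rho-\rho=\ip{\theta}{y-z}+\Delta'$, where
\[
\Delta=\sum_tsw_t(h_t''-h_t)-\sum_tsw_t(\bar h_t-\pi_t[h])+\sum_{i\in I'}\beta_i(\widehat e_i-e_i),
\]
and $\Delta'$ is obtained by pairing each summand with the corresponding $x_t-z$ or $x_i-z$. The weight $w_t$ does not depend on $h_t''$, so the first sum is a partial sum of a martingale. We apply Doob's inequality to it, and the Cauchy--Schwarz inequality with $\|\beta\|^2\le4\ell K$ to the last sum. This gives
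\[
\E\|\Delta\|^2\le C(K\sigma^2+\ell KT/\ell^{16})\le CKT/\ell^{10}.
\]
The same argument, with $\|x_t-z\|^2\le\ell K/T$, gives $\E|\Delta'|^2\le CK^2$. Since $\|\alpha\|^2\le T\cE$, we can take $\cN=\cN_0+|\Delta'|+3\|\Delta\|^2/T$.

(c) By \eqref{eq:rel}, $\mu[1]\ge s((1-\kappa)K/2-2cJ-cN)\ge sK/4$. By Lemma \ref{lem:mix},
\[
\|\mu[p]-\mu[1]z\|\le s(K+2cJ)\sqrt{\ell/M}+s\|\beta\|_1 .
\]
It remains to use the following bound, which holds in every round:
\begin{equation}\label{eq:l1}
\|\beta\|_1\le\min\big\{cN,\sqrt{4\ell KN}\big\}\le CK\min\big\{\ell^{-2},\ \ell^{-7/2}M^{-1/2}\big\}.
\end{equation}
\end{proof}

\subsection{Analysis of the whole run}

From now on a subscript $j$ indicates the round, and $u$ is a fixed solution. Let $\Phi_j=\sum_i\|\widehat v_i-v_i\|^2$, where the sum is over all rows stored at the start of round $j$.

\begin{lemma}\label{lem:frob}
We have $\E\Phi_j\le4MT/\ell^{16}$ for all $j$, and $\sum_j\E\|\theta_j\|^2\le16T^2/\ell^{15}$.
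\end{lemma}
\begin{proof}
Write $\widehat\theta=\theta+\omega$. Given the round, $\E\|\omega\|^2\le\|\beta_I\|^2\sigma^2N/K$. Expanding the squares shows that line \ref{line:corr} of Algorithm \ref{alg:main} changes $\Phi$ by exactly
\[
\big(\|\omega\|^2-\|\theta\|^2\big)/\|\beta_I\|^2 .
\]
Since $J\ge M$, the expected total of all increases of $\Phi$, from new rows and from the terms with $\omega$, is at most
\[
N\sigma^2/B+MN\sigma^2/K\le2N\sigma^2/B\le4MT/\ell^{16}.
\]
As $\Phi\ge0$, this bounds both $\E\Phi_j$ and the expected sum of $\|\theta\|^2/\|\beta_I\|^2$ over the rounds with $\beta_I\neq0$. Finally, $\|\beta_I\|^2\le4\ell K$.
\end{proof}

We record two consequences of the rule for the scale. Consider a round $j$ with scale $s>2^{-\ell}$.
\begin{enumerate}
\item[(S1)] If no earlier round succeeded, then $j\le\ell$, $y_j=z_1$ and $I=\emptyset$.
\item[(S2)] Otherwise, let $j'$ be the last successful round before $j$, and let $s'$ be its scale. Then $j-j'\le\ell$, $s\le2s'$ and $y_j=\mu_{j'}[p]/\mu_{j'}[1]$. All rows in $I$ were stored before round $j'$ began.
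\end{enumerate}
For the last claim, note that these rows come from failed rounds of scale $s$. After such a round the scale is $s/2$, and it can return to $s$ only through a success.

\begin{lemma}\label{lem:outer}
We have $\sum_j\E\|q_j\|^2\le C\ell T^2$ and
\[
\sum_j\E\big[\rho_j+\ip{q_j}{z_j-u}\big]\le CT-\tfrac14\sum_j\E\cE_j .
\]
\end{lemma}
\begin{proof}
The first bound follows from Lemmas \ref{lem:round} and \ref{lem:frob}. Given the round, $\widehat q_j$ has mean $q_j$ and variance at most $3K\sigma^2\le KT$. So also $\sum_j\E\|\widehat q_j\|^2\le C\ell T^2$. The projected step gives
\[
\ip{\widehat q_j}{z_j-u}\le4T\big(\|z_j-u\|^2-\|z_{j+1}-u\|^2\big)+\|\widehat q_j\|^2/(16T).
\]
Summing, and using Lemmas \ref{lem:round}(b) and \ref{lem:frob}, we obtain
\begin{equation}\label{eq:ogd}
\sum_j\E\ip{q_j}{z_j-u}\le CT+\tfrac3{16}\sum_j\E\cE_j .
\end{equation}
At scale $2^{-\ell}$ we have $y_j=z_j$. At the other scales, (S1), (S2) and Lemma \ref{lem:round}(c) give
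\[
\|y_j-z_j\|\le C\sqrt{\ell/M}+\sum_{\max\{1,j-\ell\}\le l<j}\|\widehat q_l\|/(8T).
\]
Hence $\sum_j\E\|y_j-z_j\|^2\le C\ell^3$. By Lemma \ref{lem:frob} and the Cauchy--Schwarz inequality, $\sum_j\E\|\theta_j\|\|y_j-z_j\|\le CT$. Now add the bound on $\rho_j$ from Lemma \ref{lem:round}(b) to \eqref{eq:ogd}.
\end{proof}

For a completed step, let $\phi_t$ be the quantity of Lemma \ref{lem:mix} for $(x_t,\pi_t)$, and put
\[
\chi_t=sw_t\big(r_{\zeta_t}(u)+\phi_t\big)\ge0 .
\]
Let $X_j$ be the sum of $\chi_t$ over the completed steps of round $j$. Let $Y_j$ be the sum over those steps of round $j$ that create a row. Put
\[
X=\sum_jX_j,\qquad Y=\sum_jY_j,\qquad R=2\kappa Y/N .
\]
These random variables are bounded. The coin of a step is tossed after $\chi_t$ is determined, so
\begin{equation}\label{eq:coin}
\E Y\le\E X/B,\qquad T\,\E R\le\kappa\,\E X .
\end{equation}

\begin{lemma}\label{lem:main}
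We have $\E X+\sum_j\E\cE_j\le CT$.
\end{lemma}
\begin{proof}
\emph{Step 1: the stored rows.} We claim that at every moment the measure \eqref{eq:pi} satisfies
\begin{equation}\label{eq:R}
s\,m(\pi,\pi)+s\,r_\pi(u)\le R .
\end{equation}
Order the stored rows by their time of creation. Let $\pi_i$ and $\phi_i$ refer to the step that created row $i$. Every stored row $i'<i$ was already stored at that step. Since $\min\{s,s_i\}\min\{s,s_{i'}\}\le s\min\{s_i,s_{i'}\}$, we get
\[
s\,m(\pi,\pi)\le\frac{2\kappa^2}{N^2}\sum_{i'<i}w_iw_{i'}\min\{s_i,s_{i'}\}\,m(\zeta_i,\zeta_{i'})
\le\frac{2\kappa}N\sum_is_iw_i\,m(\zeta_i,\pi_i).
\]
Here $m(\zeta_i,\pi_i)\le\phi_i$ by Lemma \ref{lem:mix}. Also $s\,r_\pi(u)\le\frac\kappa N\sum_is_iw_ir_{\zeta_i}(u)$. This proves \eqref{eq:R}.

\emph{Step 2: one round.} We have
\[
\ip{e_t}{x_t-u}=sw_t\big(r_{\tau_t}(u)-r_{\tau_t}(x_t)\big)=\chi_t-sw_t\big(r_{\pi_t}(u)+m(\pi_t,\pi_t)\big).
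\]
By \eqref{eq:R}, this lies in $[\chi_t-R,\chi_t]$. The quantity $\rho+\ip{q}{z-u}$ is $\rho$ with $z$ replaced by $u$. Using $|\beta_i|\le c$ and $2cJ\le K$, we obtain
\begin{equation}\label{eq:step2}
X_j\le\rho_j+\ip{q_j}{z_j-u}+cY_j+2KR+V_j,\qquad V_j=|\ip{b_j[h]}{y_j-u}|.
\end{equation}

\emph{Step 3: old rows at the anchor.} We now bound $V_j$. At scale $2^{-\ell}$ we have $y_j\in Q$, so $V_j\le4G2^{-\ell}cN\le K$. In case (S1), $V_j=0$.

In case (S2), write $b=b_j$, $y=y_j$ and $\mu'=\mu_{j'}$. Let $\pi^0$ and $\pi^1$ be the measures \eqref{eq:pi} at the start and at the end of the loop of round $j'$. Every measure $\pi_t$ of that round satisfies $\pi^0\le\pi_t\le\pi^1$. By \eqref{eq:mu} and $K+2cJ+cN/\kappa\le2K$,
\[
|\mu'|\le\sum_ts'w_t\delta_{\zeta_t}+c\sum_{i\in I'}s'w_i\delta_{\zeta_i}+2Ks'\pi^1,
\]
where the sums refer to round $j'$. Put $W_{j'}=X_{j'}+cY_{j'}+2KR$. Then \eqref{eq:pos}, \eqref{eq:R} and Lemma \ref{lem:mix} give
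\begin{equation}\label{eq:W}
m(|\mu'|,\pi^0)\le W_{j'},\qquad |r_{\mu'}(u)|\le W_{j'} .
\end{equation}
In particular, $|r_{\mu'}(p)|\le W_{j'}+\|q_{j'}\|$ for all $p\in Q$. By (S2),
\[
|b|\le\frac{2cN}{\kappa}\,s'\pi^0,\qquad |b|[1]\le2s'\|\beta\|_1,
\]
where $\beta$ belongs to round $j$. Integrate the first identity in \eqref{eq:id}, written for $\mu'$, against $b$. Since $\mu'[1]\ge s'K/4$, the bounds \eqref{eq:W} and \eqref{eq:l1} give
\[
|r_b(y)|\le\frac{4}{s'K}\Big(m(|\mu'|,|b|)+|b|[1]\,\big(W_{j'}+\|q_{j'}\|\big)\Big)
\le\frac{CW_{j'}}{\ell^2}+\frac{C\|q_{j'}\|}{\ell^{7/2}\sqrt M}.
\]
By \eqref{eq:R}, also $|r_b(u)|\le2cNR/\kappa\le CW_{j'}/\ell^2$. Finally, $V_j=|r_b(u)-r_b(y)|$.

Each $j'$ is used by at most $\ell$ rounds $j$. By \eqref{eq:coin}, $\sum_j\E W_j\le2\E X$. By Lemma \ref{lem:outer}, $\sum_j\E\|q_j\|\le CT\sqrt{\ell M}$. Therefore
\[
\sum_j\E V_j\le C\ell^{-1}\E X+CT .
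\]

\emph{Step 4: summation.} Sum \eqref{eq:step2} over $j$, and apply Lemma \ref{lem:outer} and \eqref{eq:coin}:
\[
\E X+\tfrac14\sum_j\E\cE_j\le CT+\big(c/B+2\kappa+C/\ell\big)\E X .
\]
The coefficient in parentheses is at most $1/2$ when $C_0$ is large.
\end{proof}

It remains to show that the weights $sw_t$ are not too small. This is the only place where the dimension enters.

\begin{lemma}\label{lem:fail}
The expected number of failed rounds is at most $CM/\ell$.
\end{lemma}
\begin{proof}
By Lemma \ref{lem:main}, the expected number of rounds with $\cE\ge\ell K$ is at most $CM/\ell$. A round stops in line \ref{line:noise} with probability at most $2\sigma^2/T\le1/\ell$. Any other failed round completes $K$ steps, and more than $K/2$ of them have $w_t<1$. Call such steps, and such rounds, \emph{steep}.

For $A\succ0$ and $P\succeq0$, let $\Gamma(A,P)=\log\det(A+P)-\log\det A$. This function decreases in $A$, increases in $P$, and satisfies
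\[
\Gamma(A,P+P')=\Gamma(A,P')+\Gamma(A+P',P).
\]
In particular it is subadditive in $P$, and $\Gamma(A/2,P)\le2\Gamma(A,P)$. If $A\succeq T\Id$, then $\Gamma(A,P)\le\operatorname{tr}P/T$. In that case also $\Gamma(A,vv^\top)\le\ell$ whenever $\|v\|^2\le16G^2T$.

Fix a round $j$, and put
\[
A=T\Id+\sum_{i\in I}v_iv_i^\top,\qquad P=\sum_{i\in I'}v_iv_i^\top,\qquad \widehat P=\sum_{i\in I'}\widehat e_i\widehat e_i^\top .
\]
We show that, outside an event of probability $C/\ell$, a steep round has
\begin{equation}\label{eq:gain}
\Gamma(A,P)\ge J/1000 .
\end{equation}
We exclude the following events.
\begin{itemize}
\item The number of heads exceeds $2J$, or the number of heads at steep steps differs from $B^{-1}$ times the number of steep steps by more than $J/4$. The corresponding martingales have variance at most $J$, so the probability is at most $17/J$.
\item More than $J/16$ new rows have $\|h_i'-\widetilde h_i\|^2>T/4$. The expected number of such rows is at most $8J\sigma^2/T$, so the probability is at most $C/\ell$.
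\item $\Phi_j+8\sum_{i\in I'}\|\widehat e_i-e_i\|^2>JT/\ell$. By Lemma \ref{lem:frob} and \eqref{eq:new}, the probability is at most $C/\ell$.
\end{itemize}
By Lemma \ref{lem:round}(a), a steep round then has at least $J/8$ new rows that are created at steep steps, are never frozen, and have $\|h_i'-\widetilde h_i\|^2\le T/4$. Each of them satisfies $\|\widehat e_i\|_{A_i^{-1}}\ge1/2$.

Let $A^0$ be $T\Id$ plus the sum of $\widehat v_i\widehat v_i^\top$ over the rows of $I$ that are never frozen in this round. For each of the new rows just selected, $A_i$ dominates $A^0$ plus the terms $\widehat e_{i'}\widehat e_{i'}^\top$ of the earlier selected rows. The matrix determinant lemma gives
\[
\Gamma(A^0,\widehat P)\ge\tfrac J8\log\tfrac54 .
\]

Next we pass to the true vectors. We have $A\preceq2(A^0+P')$, where
\[
P'=\sum_{i\in I}(\widehat v_i-v_i)(\widehat v_i-v_i)^\top+\sum_{i\in I\text{ frozen}}v_iv_i^\top .
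\]
Hence
\[
\Gamma(A^0,\widehat P)\le\Gamma(A^0,P')+\Gamma(A/2,\widehat P)\le\Phi_j/T+16J/\ell^2+2\Gamma(A,\widehat P).
\]
Let $\bar v=s\pi_1[h]$, where $\pi_1$ is the measure of the first step. For $i\in I'$,
\[
\widehat e_i=v_i-w_i\bar v-w_i\frac\kappa N\sum_{i'\in I',\,i'<i}v_{i'}+(\widehat e_i-e_i).
\]
Since $|I'|\le2J\le N$, the Cauchy--Schwarz inequality gives
\[
\widehat P\preceq8P+8J\bar v\bar v^\top+4\sum_{i\in I'}(\widehat e_i-e_i)(\widehat e_i-e_i)^\top .
\]
So $\Gamma(A,\widehat P)\le8\Gamma(A,P)+\ell+4\sum_{i\in I'}\|\widehat e_i-e_i\|^2/T$. Combining these bounds and using $J\ge\ell^2$, we get $\frac J8\log\frac54\le16\Gamma(A,P)+CJ/\ell$. This implies \eqref{eq:gain}.

Rows of failed rounds are never deleted. So for a fixed scale the gains $\Gamma(A,P)$ of the failed rounds telescope, and their sum is at most $n\log(1+16G^2N/T)\le n\ell$. There are $\ell+1$ scales. Thus at most $Cn\ell^2/J\le CM/\ell$ steep rounds satisfy \eqref{eq:gain}.
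\end{proof}

Lemmas \ref{lem:main} and \ref{lem:fail} give the following result.

\begin{theorem}\label{th:core}
Let $g$ be continuous, monotone and bounded by $G$, and let Assumption \ref{as:var} and \eqref{eq:norm} hold. Algorithm \ref{alg:main} makes at most $C(\ell^{10}M^5+\ell^{11}nM^2)$ oracle calls. For every fixed solution $u$, with probability at least $3/4$ its output satisfies
\[
\sum_t\lambda_t\ip{g(p_t)}{p_t-u}\le4\ell .
\]
\end{theorem}
\begin{proof}
By Markov's inequality, with probability at least $1-C/\ell\ge3/4$ we have $X\le\ell T$ and at most $M/4$ rounds fail. The number of successes at scales below $1$ is at most the number of failures. Hence at least $M/2$ rounds succeed at scale $1$, and the sum of all $sw_t$ is at least $T/4$. By \eqref{eq:pos}, the sum of all $sw_t\ip{g(p_t)}{p_t-u}$ is at most $X$. The bound on the number of calls follows from $T=MJB$.
\end{proof}

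\subsection{Analysis for the gap function}\label{sec:gap}

We return to the original scale of the problem. Put $S=\sigma D/\varepsilon$ and $\Lambda=\log(2+GD/\varepsilon)$.

\begin{theorem}\label{th:gap}
Let $g$ be continuous, monotone and bounded by $G$ on a convex compact set $Q\subset\R^n$ of diameter at most $D$, and let Assumption \ref{as:var} hold. There is a method which, given $G,D,\sigma,\varepsilon$ and $\delta\in(0,1)$, makes at most
\begin{equation}\label{eq:final}
C\Lambda^{15}\log(2\Lambda/\delta)\,\big(S^2+n(1+S)^{4/5}\big)
\end{equation}
oracle calls and returns an $\varepsilon$-solution $\widehat x$ with probability at least $1-\delta$. If $g=\nabla f$ for a convex function $f$, then on the same event $f(\widehat x)-\min_Qf\le\varepsilon$.
\end{theorem}
\begin{proof}
Put
\[
H=\lceil\log_2(4GD/\varepsilon)\rceil,\qquad D_i=2^{-i}D,\qquad \gamma_i=\frac{2^i\varepsilon}{4(H+1)D^2}.
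\]
Starting from any $a_0\in Q$, we construct points $a_1,\dots,a_H\in Q$. Let $u_i$ be the solution on $Q$ for the strongly monotone operator
\[
g_i(x)=g(x)+\sum_{l=0}^i\gamma_l(x-a_l).
\]
We maintain the bound $\|a_i-u_i\|\le D_i$, which is trivial for $i=0$.

Suppose it holds for some $i<H$. Then $u_i$ is also the solution for $g_i$ on $Q_i=\{x\in Q:\|x-a_i\|\le D_i\}$, and $\|g_i\|\le2G$ there. Let $\varepsilon_i=\gamma_iD_i^2/36$. Apply Theorem \ref{th:core}, conditionally on the earlier stages, to the operator
\[
x\mapsto\frac{8\ell D_i}{\varepsilon_i}\,g_i(2D_ix)\qquad\text{on }Q_i/(2D_i).
\]
This operator is bounded by $C\ell\Lambda GD/\varepsilon$, and its oracle has variance at most $\widetilde\sigma^2$, where $\widetilde\sigma=C\ell\Lambda S$. So \eqref{eq:norm} holds with $\ell=\lceil C_1\Lambda\rceil$, for a large absolute constant $C_1$, and with $M=\lceil(1+\widetilde\sigma)^{2/5}\rceil$. One run costs at most $C\Lambda^{14}(S^2+n(1+S)^{4/5})$ calls.

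In the original variables we obtain $\sum_t\lambda_t\ip{g_i(p_t)}{p_t-u_i}\le\varepsilon_i$ with probability at least $3/4$. Since $\ip{g_i(p)}{p-u_i}\ge\gamma_i\|p-u_i\|^2$, the point $\sum_t\lambda_tp_t$ is then within $D_i/6$ of $u_i$.

Repeat the run independently $\lceil C\log(2H/\delta)\rceil$ times. Let $a_{i+1}$ be one of the resulting points that is within $D_i/3$ of more than half of them, or any of them if there is no such point. With probability at least $1-\delta/H$, more than half of the points are within $D_i/6$ of $u_i$. In that case $\|a_{i+1}-u_i\|\le D_{i+1}$.

Adding the inequalities that define $u_i$ and $u_{i+1}$, and using the monotonicity of $g_i$, we get $\ip{u_{i+1}-a_{i+1}}{u_i-u_{i+1}}\ge0$. Therefore
\[
\|u_{i+1}-a_{i+1}\|^2+\|u_{i+1}-u_i\|^2\le\|u_i-a_{i+1}\|^2\le D_{i+1}^2 .
\]
This completes the induction step.

If all stages succeed, the last display also gives $\|u_H-a_l\|\le2D_l$ for all $l\le H$. Hence, for all $x\in Q$,
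\[
\ip{g(u_H)}{u_H-x}\le D\sum_{l=0}^H2\gamma_lD_l=\varepsilon/2 .
\]
So $\Gap(u_H)\le\varepsilon/2$, and $f(u_H)-\min_Qf\le\varepsilon/2$ when $g=\nabla f$. Both $\Gap$ and $f$ are $G$-Lipschitz, and $\|a_H-u_H\|\le\varepsilon/(4G)$. We return $\widehat x=a_H$.
\end{proof}

For the universal version we use the following result \cite[Corollary 4.2, with $\widehat D=D$]{CRSN}. Under Assumption \ref{as:var}, $k_0$ iterations of an adaptive extragradient method, which use $2k_0$ calls and none of $\sigma,\nu,L_\nu$, produce points $x_1,\dots,x_{k_0}\in Q$ and convex weights $\lambda_t$. The residual $\mathrm{Res}=\max_{x\in Q}\sum_t\lambda_t\ip{g(x_t)}{x_t-x}$ is nonnegative and satisfies
\begin{equation}\label{eq:eg}
\E\,\mathrm{Res}\le C\Big(\frac{L_\nu D^{1+\nu}}{k_0^{(1+\nu)/2}}+\frac{\sigma D}{\sqrt{k_0}}\Big)\qquad\text{for every }\nu\in[0,1].
\end{equation}
By monotonicity, $\Gap(\sum_t\lambda_tx_t)\le\mathrm{Res}$.

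\begin{theorem}\label{th:univ}
Under the assumptions of Theorem \ref{th:gap}, there is a method which is given $G,D,\varepsilon$ and a budget $k$, but not $\sigma,\nu,L_\nu$, and has the following property. It makes at most $k$ oracle calls, and it returns an $\varepsilon$-solution with probability at least $4/5$ whenever
\[
k\ge C\Lambda^{16}\Big(S^2+\min\Big\{n(1+S)^{4/5},\ 1+\inf_{\nu\in[0,1]}\big(L_\nu D^{1+\nu}/\varepsilon\big)^{2/(1+\nu)}\Big\}\Big).
\]
\end{theorem}
\begin{proof}
Run the extragradient method with $k_0=\lfloor k/8\rfloor$. Then compute an estimate of $\mathrm{Res}$ by replacing each $g(x_t)$ with the mean of $\lceil k_0\lambda_t\rceil$ fresh samples. Together these two parts use at most $k/2$ calls. Writing $x_t-x=(x_t-x_1)+(x_1-x)$ shows that the expected absolute error of the estimate is at most $2\sigma D/\sqrt{k_0}$. So with probability at least $9/10$ the error is at most $\varepsilon/4$.

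If the estimate is at most $\varepsilon/2$, return $\sum_t\lambda_tx_t$. On the event just described this is an $\varepsilon$-solution. Otherwise run the method of Theorem \ref{th:gap} with $\delta=1/10$, and with the largest variance bound for which \eqref{eq:final} is at most $k/2$. If there is no such bound, return any point.

If the minimum in the statement is attained by its second term, then \eqref{eq:eg} gives $\mathrm{Res}\le\varepsilon/4$ with probability at least $9/10$. When both events hold, the first branch is taken. If the minimum is attained by the first term, then the chosen variance bound is at least $\sigma^2$. So the second branch, if it is taken, succeeds with probability at least $9/10$.
\end{proof}

\section{Conclusion}\label{sec:concl}

For continuous monotone operators on a convex compact set in $\R^n$, and for oracles of bounded variance, we have shown that
\[
\widetilde O\left(\frac{\sigma^2D^2}{\varepsilon^2}+n\Big(1+\frac{\sigma D}{\varepsilon}\Big)^{4/5}\right)
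\]
oracle calls suffice to find an $\varepsilon$-solution. The size of the operator enters only through logarithms. Once $\sigma^2D^2/\varepsilon^2\ge n^{5/3}$, the noise alone determines the complexity up to logarithms, and the H\"older term of \eqref{eq:old} can be dropped.

The result concerns oracle complexity. We did not try to reduce the powers of the logarithms, and we make no claim about practical performance. The exact complexity for $1\ll\sigma^2D^2/\varepsilon^2\ll n^{5/3}$ is not determined here. In our proof the exponent is fixed by Step 3 of Lemma \ref{lem:main}, which limits the number of anchors to about $\sqrt B$. It would also be interesting to know whether a positive H\"older exponent permits a smaller power than $4/5$ when $L_\nu$ is allowed to enter only logarithmically.

\end{document}
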